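\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newenvironment{keywords}{\flushleft {\bf Keywords.}}{ }

\def\P{{\cal P}}
\def\U{{\cal U}}
\def\M{{\cal M}}
\def\S{{\cal S}}
\def\F{{\cal F}}
\def\D{{\cal D}}
\newcommand{\RR}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{On the Manipulability of Efficient Improving Negotiation Methods over Several Issues:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Barzanti and Mastroleo that Pareto efficient negotiation methods are manipulable. It holds on every compact convex domain of dimension at least two, for every efficient method which is improving, that is, which leaves no party worse off than at the {\it status quo}. Neither the dimension assumption nor the improvement assumption can be dropped.

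The proof exhibits two quadratic utilities for which each party, by adding one square to its declaration, drives the settlement arbitrarily close to its own ideal point. It consists of two inequalities and uses no auxiliary result. The same computation shows that, with any number $n\geq2$ of parties, some party can manipulate without colluding.

By a separate argument we also show that a two-party method of this kind can be manipulated at any given profile of continuously differentiable utilities whose settlement is strictly Pareto efficient and is neither the {\it status quo}, nor an ideal point, nor a critical point of either utility.
\end{abstract}

\begin{keywords}
Negotiation, Pareto Efficiency, Status Quo, Manipulation, Collusion.
\end{keywords}
\tableofcontents
\newpage

\begin{flushright}
\emph{\scriptsize{\dots the power to constrain an adversary may depend on the power to bind oneself. (T.~C.~Schelling)}}
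\end{flushright}
\vspace{1cm}

\section{Introduction}\label{Sec1}

A mediator who looks for an efficient settlement must rely on what the parties say about their preferences. If each party may also fall back on the {\it status quo}, then its declaration determines which settlements the mediator is allowed to propose. A party which knows its opponent can take advantage of this.

In \cite{BM12}, Barzanti and Mastroleo study this phenomenon for Abstract Negotiation Methods, a class which includes bargaining solutions and mediated procedures over continuous issues. Their main theorem states that every efficient two-party method is manipulable, even if all utilities have their maximum on the boundary of the domain. From it they deduce that, with more parties, one of any two complementary collusions can manipulate. Their argument examines the set of settlements that each party can attain, through its convexity and its supporting hyperplanes. In \cite{BM12b} they treat the Improving Direction Method by a numerical example.

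The result belongs to a line of work which starts with Hurwicz \cite{Hurwicz72}. He showed that efficiency, individual rationality and truthfulness are incompatible in exchange economies with two agents and two goods. Serizawa \cite{Serizawa02} extended this to any number of agents and goods, and Saijo \cite{Saijo91} studied public good economies. Hurwicz's argument is the closest to ours and the simplest earlier one we know. It locates the efficient and acceptable part of the contract curve, first for the true preferences and then for false ones, and compares the two arcs. It is set in the Edgeworth box, with monotone preferences.

A second route goes through Social Choice theory. Border and Jordan \cite{BJ83} and Zhou \cite{Zhou91} derive dictatorship from truthfulness on multidimensional domains with quadratic preferences, and a dictator does not respect the {\it status quo}. Schummer \cite{Schummer99} and, recently, Chen and Wang \cite{CW26} obtain dictatorship for certain domains of linear preferences. These are characterization theorems, and they need considerably longer proofs. How often manipulations occur in economic environments is studied in \cite{HW90,Tierney19}.

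The idea of lying so as to shrink the set of acceptable settlements is not ours. It is Hurwicz's, it reappears in matching theory as the truncation of preference lists \cite{Roth82,Sonmez99}, and it is used in an example of \cite{BM12}. Our contribution is a choice of utilities for which the efficient and acceptable settlements collapse onto the liar's own ideal point. No contract curve or attainable set has to be found, and there is nothing to compare: both parties can approach their ideal points, and the truthful settlement cannot equal both. The shape of the domain, the position of the {\it status quo} and the number of parties play no role.

In Section \ref{Sec2} we fix the model. In Section \ref{Sec3} we show by examples that the theorem needs at least two issues and an improving method, and that it cannot hold at literally every profile. In Section \ref{Sec4} we prove the theorem and its multi-party form. In Subsection \ref{Sec4.1}, which is independent of that proof, we exhibit a manipulation at each of the profiles singled out in the argument of \cite{BM12}, provided that the utilities are continuously differentiable with non-zero gradients at the settlement.

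\section{Negotiation Methods and Their Settlements}\label{Sec2}

The negotiation domain $\D\subset\RR^m$ is compact and convex, with non-empty interior; a domain of lower dimension is regarded as a subset of its affine hull. As in \cite{BM12}, $\U$ is the set of functions $u:\D\rightarrow\RR$ with closed convex super-level sets and a unique maximum point $\hat u$, which we call the \emph{ideal point}. We put
$$\U'=\{u\in\U \mid \hat u\in\partial\D\}.$$
For $u\in\U$ and $p\in\D$, let $\F(u,p)=\{x\in\D\mid u(x)\geq u(p)\}$.

\begin{definition}
An $n$-party \emph{Abstract Negotiation Method} (ANM) is a map $\M:\U^n\times\D\rightarrow\U$. Its \emph{settlement} $\S(\vec u,x_0)$, for the declared profile $\vec u$ and the {\it status quo} $x_0$, is the maximum point of $\M(\vec u,x_0)$.
\end{definition}

Only the map $\S$ matters. Every map $\S:\U^n\times\D\rightarrow\D$ comes from an ANM, as one sees by taking minus the distance from the desired settlement. We assume no continuity of $\S$.

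\begin{definition}
Party $i$ \emph{manipulates} $\M$ at $(\vec u,x_0)\in(\U')^n\times\D$ if there is a $\tilde u_i\in\U'$ such that
$$u_i(\S(\tilde u_i,\vec u_{-i},x_0))>u_i(\S(\vec u,x_0)).$$
The method is \emph{manipulable} by party $i$ if this happens at some $(\vec u,x_0)$.
\end{definition}

Both the true and the false utilities are confined to $\U'$, so manipulability in this sense implies manipulability within $\U$.

\subsection{Efficiency and Improvement}\label{Sec2.1}

\begin{definition}
An ANM is \emph{efficient} if (E) holds, and \emph{improving} if (I) holds, for all $(\vec u,x_0)\in(\U')^n\times\D$:
\begin{itemize}
\item[(E)] no $y\in\D$ satisfies $u_i(y)>u_i(\S(\vec u,x_0))$ for all $i$;
\item[(I)] $u_i(\S(\vec u,x_0))\geq u_i(x_0)$ for all $i$.
\end{itemize}
\end{definition}

In \cite{BM12} efficiency means that the settlement lies in the set of \emph{strictly Pareto efficient} points
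$$\P(\vec u)=\Big\{x\in\D \;\Big|\; \bigcap_i\F(u_i,x)=\{x\}\Big\}.$$
This implies (E), so our results apply to that notion too. Condition (I) says that the negotiation does not default. In \cite{BM12} it is regarded as a consequence of efficiency; we list it separately because of Example \ref{Ex1} below.

\section{Three Instructive Examples}\label{Sec3}

The following examples determine how the theorem has to be stated.

\begin{example}\label{Ex1}
The dictatorial method $\S(\vec u,x_0)=\hat u_1$ always settles in $\P(\vec u)$ and is not manipulable. Hence (I) does not follow from efficiency, and the theorem is false without it.
\end{example}

\begin{example}\label{Ex2}
Let $m=1$ and $n=2$, and let $\S$ be the median of $\hat u_1$, $\hat u_2$ and $x_0$, as in Moulin \cite{Moulin80}. The settlement lies between the two ideal points, and also between $x_0$ and each of them, so (E) and (I) hold. Party 1 can only obtain points between $x_0$ and $\hat u_2$, and the truth gives it the one nearest to $\hat u_1$. The same holds for party 2, so the method is not manipulable. Hence we need $m\geq2$.
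\end{example}

\begin{example}\label{Ex3}
If all parties have the same utility, then (E) forces the settlement to be their common ideal point, and nobody can gain. The definition of manipulability printed in \cite{BM12} asks for a gain at every profile, so no efficient method meets it literally. The proof given there uses the customary notion, which we have adopted. We return to manipulation at a prescribed profile in Subsection \ref{Sec4.1}.
\end{example}

\section{Efficiency and Improvement Imply Manipulability}\label{Sec4}

From now on $m\geq2$. We can prove the main theorem directly.

\begin{theorem}\label{Thm:main}
Let $\M$ be an efficient and improving 2-party ANM. For every $x_0\in\D$ there is a profile $\vec u\in\U'\times\U'$ such that at least one party manipulates $\M$ at $(\vec u,x_0)$.
\end{theorem}

\begin{proof}
Since $\partial\D$ is not contained in a line, we can choose $a,b\in\partial\D$ with $x_0,a,b$ not collinear. Take affine coordinates in which $x_0=0$, $a=(1,0,\ldots,0)$ and $b=(0,1,0,\ldots,0)$, and put
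$$q(z)=(z_1+z_2-1)^2+\sum_{k\geq3}z_k^2,\qquad u_i(z)=-q(z)-(z_i-1)^2\quad(i=1,2).$$
These utilities are concave, with ideal points $a$ and $b$ and maximum value $0$.

Let party 1 declare $u_1(z)-Lz_2^2$, where $L>0$, and let $z$ be the resulting settlement. The declared value of $x_0$ is $-2$, so (I) gives
\begin{equation}\label{Eq:I}
Lz_2^2\leq2.
\end{equation}
The declared ideal point is still $a$, so (E) gives $u_2(z)\geq u_2(a)=-1$, that is,
\begin{equation}\label{Eq:E}
q(z)\leq 2z_2-z_2^2.
\end{equation}
As $L\rightarrow\infty$, these inequalities force $z_2\rightarrow0$ and $q(z)\rightarrow0$, hence $z\rightarrow a$.

In the same way party 2 can drive the settlement arbitrarily close to $b$. The truthful settlement differs from $a$ or from $b$, and the corresponding party gains for large $L$.
\end{proof}

\begin{remark}
The lie makes only a thin neighbourhood of the line through $x_0$ and $a$ acceptable, and on that line both parties like $a$ best. All the utilities used are strictly concave quadratics. The theorem therefore remains true for methods which are defined, efficient and improving only on the strictly concave quadratics in $\U'$.
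\end{remark}

The same two inequalities settle the multi-party case.

\begin{definition}
A \emph{collusion} is a non-empty set of parties which have the same utility.
\end{definition}

\begin{theorem}\label{Thm:n}
Let $\M$ be an efficient and improving $n$-party ANM, let $x_0\in\D$, and split the parties into two non-empty sets $A$ and $B$. There is a profile in $(\U')^n$ at which $A$ and $B$ are collusions and, in at least one of them, every member gains by a false declaration in $\U'$, whether it makes it alone or together with other members.
\end{theorem}

\begin{proof}
With the notation above, give $u_1$ to the parties in $A$ and $u_2$ to those in $B$. Let one or more parties in $A$ declare $u_1(z)-Lz_2^2$. Condition (I) for any one of them gives \eqref{Eq:I}. All the utilities declared in $A$ have ideal point $a$, so (E) gives \eqref{Eq:E}. The rest of the proof is unchanged.
\end{proof}

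This contains the collusion theorems of \cite{BM12}, and it shows that a single liar is always enough. Call $\M$ \emph{symmetric} if permuting the declarations does not change the settlement. By permuting the profile of Theorem \ref{Thm:n} we obtain the following.

\begin{corollary}
For $n\geq2$, a symmetric, efficient and improving $n$-party ANM is manipulable by each party.
\end{corollary}

\subsection{Manipulability at a Given Profile}\label{Sec4.1}

The argument of \cite{BM12} is carried out at a profile for which $x_0\notin\P(\vec u)$ and each party prefers $x_0$ to the ideal point of the other, and it uses gradients as normals to supporting hyperplanes. At such a profile, with the preferences for $x_0$ strict, an improving settlement in $\P(\vec u)$ differs from $x_0$, $\hat u_1$ and $\hat u_2$. We now show that there is a manipulation at that very profile. As in \cite{Hurwicz72}, the liar behaves like a monopolist facing the offer curve of its opponent.

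\begin{theorem}\label{Thm:given}
Let $\M$ be an efficient and improving 2-party ANM, and let $u_1,u_2\in\U'$ be continuously differentiable on $\D$. Suppose that $x=\S(\vec u,x_0)$ lies in $\P(\vec u)\setminus\{x_0,\hat u_1,\hat u_2\}$ and that $\nabla u_1(x)$ and $\nabla u_2(x)$ are non-zero. Then at least one party manipulates $\M$ at $(\vec u,x_0)$.
\end{theorem}

For concave utilities the condition on the gradients follows from $x\neq\hat u_1,\hat u_2$.

\begin{proof}
Take $x_0$ as the origin. Since super-level sets are convex,
\begin{equation}\label{Eq:qc}
u_i(z)\geq u_i(y)\quad\Longrightarrow\quad\langle\nabla u_i(y),z-y\rangle\geq0.
\end{equation}

\emph{Signs.} Let $\ell_i(z)=\langle\nabla u_i(x),z-x\rangle$. By \eqref{Eq:qc}, $\ell_i\geq0$ on a neighbourhood of $\hat u_i$ in $\D$. As $\ell_i$ is affine and not constant, $\ell_i(p_i)>0$ for some $p_i\in\D$. By (E), $\ell_1$ and $\ell_2$ are never both positive on $\D$. So where one is positive the other is negative, for otherwise a small move towards $p_1$ or $p_2$ would make both positive. In particular $\ell_1(p_2)<0$. Since $\ell_1$ stays non-negative when we move slightly from $\hat u_1$ towards $p_2$, we get
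$$\ell_1(\hat u_1)>0,\qquad\mbox{and hence}\qquad\ell_2(\hat u_1)<0.$$
The same holds with the parties exchanged.

\emph{The target.} For $0<t<1$ let $\delta=\max_i\,(u_i(x)-u_i(tx))$. It is positive because $x\in\P(\vec u)$ and $x\neq0$, and it tends to $0$ as $t\rightarrow1$. Exchanging the parties if necessary, let $t\rightarrow1$ along a sequence on which $i=2$ attains the maximum. Put
$$e=2(\hat u_1-x)/\ell_1(\hat u_1),\qquad x'=x+\delta e,$$
so that $x'\in\D$ for $t$ near $1$. By continuity of the gradients, both $u_i(x')-u_i(x)$ and $u_i(tx')-u_i(tx)$ equal $\delta\langle\nabla u_i(x),e\rangle+o(\delta)$. Since $\langle\nabla u_1(x),e\rangle=2$,
$$\min\{u_1(x'),u_1(tx')\}\geq u_1(x)+\delta+o(\delta),\qquad u_2(x')-u_2(tx')=\delta+o(\delta).$$
For $t$ near $1$, the mean value theorem thus gives a point $y$ between $tx'$ and $x'$ with $\langle\nabla u_2(y),x_0-y\rangle<0$, and $u_1(y)>u_1(x)$ by convexity of the super-level sets. Also $\langle\nabla u_2(y),\hat u_1-y\rangle<0$ for $t$ near $1$, because this quantity tends to $\ell_2(\hat u_1)$. Fix such a $y$. By \eqref{Eq:qc}, it is the unique maximum point of $u_2$ on the convex hull $K$ of $x_0$, $y$ and $\hat u_1$.

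\emph{The lie.} For $L>0$ let party 1 declare
$$\tilde u_1(z)=\min\{u_1(z),\;u_1(\hat u_1)-L\,\mathrm{dist}(z,K)\}.$$
This function is at most $u_1$ and equals $u_1$ on $K$; it lies in $\U'$, with ideal point $\hat u_1$. Let $z_L$ be the settlement, and suppose that $u_1(z_L)\leq u_1(x)$ for all $L$. By (I), $L\,\mathrm{dist}(z_L,K)\leq u_1(\hat u_1)-u_1(x_0)$. Since $\tilde u_1(z_L)\leq u_1(x)<\tilde u_1(y)$, (E) gives $u_2(z_L)\geq u_2(y)$. So any limit point of $z_L$, as $L\rightarrow\infty$, lies in $K$ and maximizes $u_2$ there, and hence equals $y$. This contradicts $u_1(y)>u_1(x)$.
\end{proof}

\begin{remark}
The lie is continuous, and it is concave if $u_1$ is. Theorem \ref{Thm:given} also applies to two complementary collusions in an efficient and improving $n$-party ANM, since their joint declarations define an efficient and improving 2-party ANM.
\end{remark}

Differentiability cannot be dropped from Theorem \ref{Thm:given}, even for concave utilities.

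\begin{example}
Let $\D=[-2,1]\times[-1,1]$, $x_0=(-1,0)$ and
$$u_1(z)=\min\{z_1,\,2z_2-z_1\},\qquad u_2(z)=\min\{z_1,\,-2z_2-z_1\}.$$
The ideal points are $(1,1)$ and $(1,-1)$. Each party values the ideal point of the other at $-3$, the {\it status quo} at $-1$, and the point $x=(0,0)\in\P(\vec u)$ at $0$.

Define $\S(\vec u,x_0)=x$. If party $i$ alone changes its declaration to $\tilde u_i$, let $\S$ maximize the utility of the other party on $\F(\tilde u_i,x_0)$. At all remaining inputs, let $\S$ maximize the second declared utility among the points which the first declared utility ranks at least as high as the {\it status quo}. This method satisfies (E) and (I); we do not claim that it is continuous.

If $u_1(z)>0$, then $z_1,z_2>0$. The segment from $x_0$ to $z$ then contains $w=(0,z_2/(1+z_1))$, and $u_2(w)>-2z_2>u_2(z)$. So $z$ does not maximize $u_2$ on any convex set containing $x_0$, and party 1 cannot obtain it. By symmetry party 2 cannot gain either.
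\end{example}

\section{Conclusions}

Over two or more issues, every efficient and improving negotiation method with at least two parties is manipulable by a single party. One quadratic profile shows this: improvement confines the settlement near a line chosen by the liar, and efficiency then pushes it to the liar's ideal point. For two parties with continuously differentiable utilities, a manipulation exists at every profile whose settlement is strictly Pareto efficient and is not the {\it status quo}, an ideal point or a critical point. It would be interesting to know the corresponding statement for a given profile of three or more distinct utilities.

\end{document}
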